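# The Price of Convex Components in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions of canonical correlation analysis (CCA) to finite-sum optimization. Alternating least squares produces subproblems with convex components, but needs a number of them that is polynomial in the inverse gap. Shift-and-invert preconditioning needs only polylogarithmically many, but their components can be nonconvex. We show that no reduction has both advantages. Suppose a meta-algorithm may minimize arbitrary convex per-sample losses, chosen adaptively and solved to any accuracy. In dimension $d$ and with relative gap $\epsilon\ge d^{-c}$, its subproblems must contain $\Omega(d\log d/\sqrt\epsilon)$ variables in total. This is tight up to a constant factor. The proof also extends the optimal matrix-vector lower bound for the top singular value to arbitrary adaptive linear measurements.

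## 1 Introduction

Let $(x_1,y_1),\dots,(x_N,y_N)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be a centered training set, and let $d=d_x+d_y$. Write $\Sigma_{xy}$ for the cross-covariance and $\Sigma_{xx},\Sigma_{yy}\succ0$ for the possibly regularized auto-covariances. CCA is the problem

$$\max_{u,v}\ u^\top\Sigma_{xy}v\qquad\text{s.t.}\quad u^\top\Sigma_{xx}u=v^\top\Sigma_{yy}v=1. \tag{1}$$

Its solution $(u^*,v^*)$ comes from the top singular vectors of $T=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $T$, and assume $\Delta:=\rho_1-\rho_2\ge\epsilon\rho_1$. A feasible pair is *$\eta$-suboptimal* if both alignments $(u^\top\Sigma_{xx}u^*)^2$ and $(v^\top\Sigma_{yy}v^*)^2$ are at least $1-\eta$.

Wang, Wang, Garber and Srebro [1] gave two meta-algorithms for (1), alternating least squares (ALS) and shift-and-invert preconditioning (SI). Each passes finite-sum problems to a black-box solver. SI makes far fewer calls. However, as noted in [1, Section 3.2.3], its components can be nonconvex once the shift drops below $1$, which weakens the guarantees for stochastic solvers. Is this nonconvexity an accident of the construction? Could other losses, perhaps far from quadratic, give a reduction as short as SI with every component convex?

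**Convex meta-algorithms.** We consider randomized procedures that access the data in rounds. In round $t$, the procedure chooses:

- a compact convex set $\Xi_t\subset\mathbb R^{p_t}$, for instance a very large ball;
- a loss $\ell_t(\xi;x,y)$ that is finite and convex in $\xi\in\mathbb R^{p_t}$;
- a tolerance $\tau_t>0$.

A solver then returns $\xi_t\in\Xi_t$ with

$$\mathbb E f_t(\xi_t)\le\min_{\Xi_t}f_t+\tau_t,\qquad f_t(\xi)=\frac1N\sum_{i=1}^N\ell_t(\xi;x_i,y_i). \tag{2}$$

The procedure must work with every solver satisfying (2). Its *size* is the worst-case value of $\sum_tp_t$, and all other computation is free. A sample average costs one variable, so normalizations and batch gradients are covered.

The choices may depend measurably on earlier answers and on known bounds for the problem parameters, but not on $N$. Some such restriction is necessary: if $N$ is known, the digits of a single average can encode the whole training set.

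Our main contribution is to determine the smallest possible size, as summarized in Table 1.

**Table 1.** Size needed for constant $\eta$, when $d_x=d_y$ and both $1/\Delta$ and the condition numbers are polynomial in $d$. Lower bounds assume $d^{-c}\le\epsilon\le c$.

| Method | Access to the data | Size |
|---|---|---|
| ALS [1] | convex components | $O(d\log d/\epsilon)$ |
| SI [1], given a gap estimate | nonconvex components | $O(d\log^2d)$ |
| Krylov methods (Theorem 1) | convex components | $O(d\log d/\sqrt\epsilon)$ |
| Earlier lower bounds [2, 3] | matrix-vector products only | $\Omega(d\log d/\sqrt\epsilon)$ |
| **This work (Theorem 2)** | **arbitrary convex components** | $\Omega(d\log d/\sqrt\epsilon)$ |

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $s_i(G)$ for the $i$-th largest singular value. We set $H(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. The letter $C$ denotes absolute constants.

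## 2 Motivation: Shift-and-invert with convex components

Let $w=(u,v)$ and $B=\mathrm{diag}(\Sigma_{xx},\Sigma_{yy})$, and let $\kappa'$ be the condition number of $B$. The SI subproblem with shift $\lambda$ and previous iterate $w_0$ is

$$h_\lambda(w)=\tfrac12w^\top\big(\lambda B-H(\Sigma_{xy})\big)w-w^\top Bw_0 .$$

Its components are convex when $\lambda\ge1$. The following rational Krylov method [4] uses only such shifts.

> **Algorithm 1.**
> 1. Draw $w_0\sim\mathcal N(0,I)$ and fix distinct $\lambda_1,\dots,\lambda_m\in[2,3]$.
> 2. Minimize $\sum_jh_{\lambda_j}(w_j)$ over $(w_1,\dots,w_m)$.
> 3. Maximize $w^\top H(\Sigma_{xy})w/w^\top Bw$ over the span of the $w_j$, and normalize each view.

**Theorem 1 (Convergence of Algorithm 1).** *Suppose we know a positive lower bound on $\rho_1$ and positive lower and upper bounds on the spectrum of $B$. For some $m=O\big(\epsilon^{-1/2}\log\frac{d\kappa'}{\epsilon\eta}\big)$, Algorithm 1 is a convex meta-algorithm of size $O(md)$ that returns an $\eta$-suboptimal pair with probability at least $3/4$.*

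The proof is a standard Chebyshev argument (Appendix A).

**Remarks.** Step 2 is a single non-adaptive problem, and it does the work of $m$ adaptive matrix-vector products. In contrast, non-adaptive linear sketches need $\Omega(d^2)$ entries to approximate a spectral norm [5]. A convex subproblem is therefore more powerful than a batch of linear measurements of the same size, and lower bounds for matrix-vector products do not settle our question.

## 3 Our lower bound

**Theorem 2 (Main result).** *There are constants $c>0$ and $n_0$ such that the following holds for $d_x=d_y=n\ge n_0$ and $n^{-c}\le\epsilon\le c$. Suppose a convex meta-algorithm returns a $\frac12$-suboptimal pair with probability at least $3/4$ on every unregularized training set with*

$$\Sigma_{xx}=\Sigma_{yy}=I,\qquad\|x_i\|^2=\|y_i\|^2=n,\qquad\rho_1\ge\frac1{10n},\qquad\Delta\ge\epsilon\rho_1 .$$

*Then its size is at least $c\,n\log n/\sqrt\epsilon$.*

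At $\epsilon=n^{-c}$, every convex reduction thus needs $d^{1+\Omega(1)}$ variables, while SI needs $O(d\log^2d)$.

**The hard instance.** Let $\mathcal B=\{G\in\mathbb R^{n\times n}:\|G\|_{\max}\le10\}$. For $G\in\mathcal B$, $i,j\in[n]$ and $s,s'\in\{\pm1\}$, give the point

$$(x,y)=s\sqrt n\,(e_i,\ s'e_j)\qquad\text{the weight}\qquad\frac{1+s'G_{ij}/20}{4n^2}. \tag{3}$$

Then $\Sigma_{xx}=\Sigma_{yy}=I$ and $\Sigma_{xy}=G/(20n)$. For rational $G$, this is an ordinary training set with repeated points.

Let $W\in\mathbb R^{n\times n}$ and $a,b\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. As in [2], we use a spiked Gaussian model:

$$\mathbb P_0:\ G=W,\qquad\qquad\mathbb P_1:\ G=W+\theta ab^\top .$$

If $G\notin\mathcal B$, which has probability $e^{-\Omega(n)}$ under either law, the run is aborted. Throughout,

$$\sigma=\sqrt{10\epsilon},\qquad\theta=1+\sigma,\qquad k=c_1\log n/\sigma,$$

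where $c_1$ is a small constant fixed in Appendix D. For small $c$ and large $n$, we have $\sigma\le1/10$ and $k\le n^c$. We show in three steps that size $kn/2$ does not suffice to distinguish the two laws.

### 3.1 Step I: convex components leave a Gaussian posterior

This is the only step that uses convexity (see its proof in Appendix B).

**Lemma 3 (Gaussian posterior).** *Consider a convex meta-algorithm of size at most $kn/2$. There are a solver satisfying (2) and an augmented transcript $\omega$ such that, under $\mathbb P_0$, the law of $G$ given a non-aborted $\omega$ is*

$$\nu_\omega=\mathcal N\big(\bar G,\ (I-\Pi)/n\big)\quad\text{conditioned on }\mathcal B .$$

*Here $\bar G$ and $\Pi$ depend on $\omega$, and $\Pi$ is an operator on $\mathbb R^{n\times n}$ with $0\preceq\Pi\preceq I$ and rank at most $kn$. Moreover, $\|\bar G\|_{\max}\le3$ except with probability $e^{-\Omega(n)}$.*

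On the exceptional event, and after an abort, reset $(\bar G,\Pi)=(0,0)$. Then $\nu_\omega(\mathcal B)\ge1-e^{-\Omega(n)}$ always. Hence, for a fresh $W$ independent of $\omega$,

$$\bar G+(I-\Pi)^{1/2}W\ \text{ and }\ W\ \text{ have laws within }e^{-\Omega(n)}\text{ in total variation.} \tag{4}$$

### 3.2 Step II: a determinant identity

The proofs in [2, 3] track a subspace of queried vectors. No such subspace exists here, so we derive a conserved quantity from (4) alone.

Let $V_\alpha$ be orthonormal eigenvectors of $\Pi$, with nonzero eigenvalues $\pi_\alpha$. Define

$$E_\alpha=\sqrt{\pi_\alpha/n}\;H(V_\alpha),\qquad\mathcal R[X]=\sum_\alpha E_\alpha XE_\alpha,\qquad R=\mathcal R[I],\qquad M=H(\bar G).$$

The $E_\alpha$ are traceless and mutually orthogonal, with $\|E_\alpha\|_F^2\le2/n$. Since $\mathbb E H(W)^2=I$, we obtain

$$0\preceq R\preceq I,\qquad\operatorname{tr}R\le2k,\qquad\|\mathcal R\|_{\rm HS}^2=\sum_{\alpha,\alpha'}(\operatorname{tr}E_\alpha E_{\alpha'})^2\le\frac{4k}n, \tag{5}$$

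where HS denotes the Hilbert–Schmidt norm. Informally, $M$ records what has been learned, and $R$ records how thoroughly each direction has been measured. For complex $\beta$, put

$$P(\beta)=I-\beta M+\beta^2R,\qquad D(\beta)=e^{-\beta^2\operatorname{tr}R/2}\det P(\beta).$$

Comparing second moments in (4) gives $\mathbb E\|\bar G\|_F^2\le k+o(1)$. So the event $\mathcal E=\{\|\bar G\|_F^2\le200k\}$ has probability at least $0.99$.

**Lemma 4 (Identity inside the unit disc).** *If $|\beta|=e^{-1/k}$ and $|\operatorname{Im}(\beta+1/\beta)|\ge k^{-5}$, then*

$$\mathbb P_0\big(\mathcal E\text{ and }|D(\beta)-1|>n^{-1/10}\big)\le n^{-1/4}.$$

The function $D$ is entire and is at most $e^{O(k)}$ on the disc of radius $2$. The identity therefore persists for a distance of order $\log n/k$ beyond the unit circle. This distance determines the rate in Theorem 2.

**Lemma 5 (Identity at the spike strength).** *With $\mathbb P_0$-probability at least $0.98$, the event $\mathcal E$ holds, $|D(\theta)-1|\le n^{-1/20}$, and $P(\theta)\succeq n^{-1/50}I$.*

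These lemmas are proved in Appendices C and D.

### 3.3 Step III: the spike is invisible

On the event of Lemma 5, the likelihood ratio of the transcript is at least $(1-o(1))D(\theta)^{-1/2}$. This gives the following (Appendix E).

**Lemma 6 (Indistinguishability).** *The laws of $\omega$ under $\mathbb P_0$ and $\mathbb P_1$ are within $0.03$ in total variation.*

A solution of CCA would distinguish the two laws, and Theorem 2 follows (Appendix F).

**Remarks.** The bound is tight in the relative gap, which is the parameter governing ALS. The hard instances have $\rho_1=\Theta(1/n)$, so in terms of $1/\Delta$ we obtain a polynomial lower bound without an optimal exponent. The theorem concerns the size of a reduction and makes no claim about running time.

**Extension to linear measurements.** Exact adaptive measurements $\langle V,G\rangle$ leave a Gaussian posterior directly. Steps II and III then apply unchanged, and together with (11) below they give:

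**Corollary 7.** *In the range of Theorem 2, estimating the spectral norm of an $n\times n$ matrix within a factor $1\pm\epsilon/4$, with probability $3/4$, requires $\Omega(n\log n/\sqrt\epsilon)$ adaptive linear measurements.*

A matrix-vector product consists of $n$ such measurements. Hence the Lanczos method is optimal in this larger model as well.

## A Proof of Theorem 1

Let $r_j=B^{1/2}w_j$. The exact solutions are $r_j=(\lambda_jI-H(T))^{-1}r_0$. By partial fractions, their span contains

$$r=q(H(T))\prod_j(\lambda_jI-H(T))^{-1}r_0$$

for every polynomial $q$ of degree less than $m$.

Take $q$ to be the Chebyshev polynomial of degree $m-1$ for $[-\rho_1,(1-\epsilon)\rho_1]$. It is bounded by $1$ there, and $q(\rho_1)\ge\frac12e^{(m-1)\sqrt\epsilon}$. The factor $\prod_j(\lambda_j-x)^{-1}$ is positive and increasing on $[-1,1]$. With probability $0.9$, the angle between $r_0$ and the top eigenvector of $H(T)$ has tangent $O(\sqrt{d\kappa'})$. The tangent for $r$ is then at most $t=C\sqrt{d\kappa'}\,e^{-m\sqrt\epsilon}$.

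The maximizer in Step 3 thus has Rayleigh quotient at least $(1-2t^2)\rho_1$, and joint alignment at least $1-2t^2/\epsilon$. Choose $m$ so that this exceeds $1-\eta^2/128$. By [1, Theorem 5], joint alignment $1-\eta^2/64$ suffices for the normalized pair to be $\eta$-suboptimal.

The coefficients expressing $r$ in terms of the $r_j$ are bounded using $m$, the shifts and the known parameter bounds. So sufficiently large balls and small tolerances preserve the conclusion with probability $3/4$. After orthonormalizing the returned vectors, Step 3 needs $O(\min(m,d)^2)$ sample averages. ∎

## B Proof of Lemma 3

Include the procedure's random seed in the transcript, and pad its size to a fixed $p\le kn/2$. By passing to affine hulls, assume each domain $\Xi$ has nonempty interior.

**The solver.** We use objective perturbation, as in [6]. Let $\psi$ be the Legendre transform of $g\mapsto\log\int_\Xi e^{g^\top\xi}d\xi$. It is smooth and bounded below, its Hessian is positive definite, and $\nabla\psi$ maps the interior of $\Xi$ onto the whole space.

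Let $\ell^s$ be the convolution of $\ell$ with a smooth symmetric density supported in a ball of radius $s$. Then $\ell^s$ is smooth and convex, $\ell^s\ge\ell$, and $\ell^s\to\ell$ as $s\to0$. Write $f^s$ for its average under (3). The solver draws $g\sim\mathcal N(0,I)$ and returns

$$\xi=\arg\min\ f^s(\xi)+s\,\psi(\xi)-s\,g^\top\xi .$$

For every interior point $\xi'$,

$$f(\xi)\le f^s(\xi')+s\big(\psi(\xi')-\min\psi\big)+s\|g\|\operatorname{diam}\Xi .$$

By compactness, a finite set of interior points contains a $\tau/2$-optimal point for every $G\in\mathcal B$. Hence some $s>0$, depending on the query but not on $G$, ensures (2) on all of $\mathcal B$.

**The likelihood.** The map $g\mapsto\xi$ is a diffeomorphism with inverse $\nabla\psi+s^{-1}\nabla f^s$. Let $\varphi$ be the standard Gaussian density. The answers have joint density

$$\prod_t\varphi\big(\nabla\psi_t(\xi_t)+s_t^{-1}\nabla f_t^{s_t}(\xi_t)\big)\ \cdot\ \prod_t\det\big(\nabla^2\psi_t(\xi_t)+s_t^{-1}\nabla^2f_t^{s_t}(\xi_t)\big). \tag{6}$$

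Fix the answers, which fixes all the queries. The weights (3) are affine in $G$. So the first product is proportional to $\exp(-\frac12\|h+JG\|^2)$, for a vector $h$ and a linear map $J$ into $\mathbb R^p$.

The second product is a polynomial of degree at most $p$ in the weights. Every component Hessian is positive semidefinite, so by the Cauchy–Binet formula *all its coefficients are nonnegative*.

Augment the transcript as follows. Draw one term of this polynomial with probability proportional to its value. Reveal which term was drawn, together with the at most $p$ entries of $G$ on which it depends. The value of that term is now known.

The posterior is therefore the prior multiplied by $\exp(-\frac12\|h+JG\|^2)\mathbf 1_{\mathcal B}$, with at most $p$ entries fixed. Apart from $\mathbf 1_{\mathcal B}$, this is a Gaussian conditioned on at most $2p\le kn$ noisy or exact linear measurements. It has the stated form.

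**The mean.** Let $\mathcal B_1=\{\|G\|_{\max}\le1\}$, and suppose $\|\bar G\|_{\max}>3$. The translate $\mathcal B_1+3\bar G/\|\bar G\|_{\max}$ lies in $\mathcal B$ and is disjoint from $\mathcal B_1$. By Anderson's inequality, moving a symmetric convex set toward the mean does not decrease its Gaussian measure. So $\mathcal B_1$ has posterior probability at most $1/2$. It follows that

$$\mathbb P_0(\|\bar G\|_{\max}>3)\le2\,\mathbb P_0(G\notin\mathcal B_1)=e^{-\Omega(n)}.\qquad∎$$

## C Proof of Lemma 4

By conjugation, assume $\operatorname{Im}\beta<0$. Then $z=\beta+1/\beta$ has $\operatorname{Im}z\ge k^{-5}$, and every resolvent at $z$ has norm at most $k^5$. In this appendix, $\lesssim$ and $\tilde O$ hide factors $Ck^C$. These are at most $n^{1/100}$ when $c$ is small.

For $t\in[0,1]$ and $W$ independent of $\omega$, define

$$L_t=(I-t\Pi)^{1/2},\qquad G_t=t\bar G+L_tW,\qquad U_t=(zI-H(G_t))^{-1}.$$

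Using the principal logarithm, set

$$F(G)=\operatorname{tr}\log(zI-H(G)),\qquad\Phi(\omega)=\mathbb E_W\big[F(G_1)-F(W)\big].$$

We show that $\Phi$ is small, and that $e^\Phi$ is close to $D(\beta)$.

### C.1 Auxiliary facts

We use the Gaussian Poincaré inequality $\operatorname{Var}\phi(W)\le n^{-1}\mathbb E\|\nabla\phi\|_F^2$.

Let $\Pi_0$ be the projection onto the range of $\Pi$. Since $0\preceq I-L_t\preceq\Pi_0$,

$$\mathbb E_W\|G_t-W\|_F^2\le\|\bar G\|_F^2+k. \tag{7}$$

Let $Y$ be the upper right block of $U_0$ or $U_0^2$. Its law is invariant under left and right orthogonal transformations. Its entries are therefore centered and uncorrelated, with equal variances. Hence

$$\mathbb E_WY=0,\qquad\mathbb E_W\|\Pi_0Y\|_F^2\le\frac{kn}{n^2}\,\mathbb E\|Y\|_F^2\lesssim1. \tag{8}$$

### C.2 The shift $\Phi$ is small

The gradient $\nabla F$ is $-2$ times the upper right block of the resolvent. So it is $\tilde O(1)$-Lipschitz in the Frobenius norm, and $\operatorname{Var}F(W)\lesssim1$.

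The gradient of $F(G_1)-F(W)$ with respect to $W$ is

$$L_1\big(\nabla F(G_1)-\nabla F(W)\big)-(I-L_1)\nabla F(W).$$

Apply (7), (8) and the Poincaré inequality, and then average over $\omega$. This gives

$$F(G_1)=F(W)+\Phi(\omega)+e,\qquad\mathbb Ee=0,\qquad\mathbb E|e|^2\lesssim1/n .$$

Both $F(G_1)$ and $F(W)$ have fourth moments polynomial in $n$. By (4), their means and variances agree up to $e^{-\Omega(n)}$. In particular, $|\mathbb E\Phi|\le e^{-\Omega(n)}$. Since $F(W)$ and $\Phi$ are independent,

$$\operatorname{Var}F(W)+\operatorname{Var}\Phi=\operatorname{Var}\big(F(G_1)-e\big)\le\operatorname{Var}F(W)+\tilde O(n^{-1/2}).$$

Thus $\mathbb E|\Phi|^2\lesssim n^{-1/2}$.

### C.3 Evaluating $\Phi$

We follow the resolvent method of [7]. Fix $\omega\in\mathcal E$, so that $\|M\|_F,\|R\|_F\lesssim1$. All expectations are now over $W$.

**Fluctuations.** The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(XU_t)\lesssim\|X\|_F^2/n$ for every fixed $X$. Let $\mathring U_t=U_t-\mathbb EU_t$ and $m_t=\operatorname{tr}U_t/(2n)$. Together with (5), this yields

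$$\operatorname{Var}m_t\lesssim n^{-2},\qquad\mathbb E\|\mathring U_t\|_F^2\lesssim n,\qquad\mathbb E\|\mathcal R[\mathring U_t]\|_F^2\lesssim n^{-2}.$$

**Integration by parts.** Let $\mathcal S[X]=\mathbb E[H(W)XH(W)]$ for deterministic $X$. Gaussian integration by parts gives

$$(zI-tM)\,\mathbb EU_t-\mathbb E\big[(\mathcal S-t\mathcal R)[U_t]\;U_t\big]=I. \tag{9}$$

Since $G_t$ is square, the two diagonal blocks of $U_t$ have equal trace. A direct computation then shows that $\mathcal S[U_t]-m_tI$ has Frobenius norm at most $\|U_t\|_F/n$.

**The mean of $m_t$.** At $t=0$, the normalized trace of (9) gives

$$(\mathbb Em_0-\beta)(\mathbb Em_0-\beta^{-1})=\tilde O(1/n).$$

Here $\operatorname{Im}\mathbb Em_0<0$, whereas $\operatorname{Im}\beta^{-1}\ge k^{-5}$. So $\mathbb Em_0=\beta+\tilde O(1/n)$.

For general $t$, the resolvent expansion gives

$$\operatorname{tr}U_t-\operatorname{tr}U_0=\operatorname{tr}\big(U_0^2H(G_t-W)\big)+\tilde O\big(\|G_t-W\|_F^2\big).$$

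Substitute $G_t-W=t\bar G-(I-L_t)W$ into the linear term. By (8), the part containing $\bar G$ has mean zero. The other part is at most $2\|\Pi_0Y\|_F\|\Pi_0W\|_F$ in modulus, which has mean $\tilde O(1)$. Using (7) for the remainder, we get $\mathbb Em_t=\beta+\tilde O(1/n)$.

**The mean of $U_t$.** Put $Z=U_t-\beta I$. By invariance, $\mathbb EU_0=(\mathbb Em_0)I$. With (7) and the resolvent identity, this gives $\|\mathbb EZ\|_F\lesssim1$. Split $Z=\mathbb EZ+\mathring U_t$, and use (5), the fluctuation bounds and Cauchy–Schwarz:

$$\mathbb E\|\mathcal R[Z]\|_F\lesssim n^{-1/2},\qquad\big|\mathbb E\operatorname{tr}(Z\,\mathcal R[Z])\big|\lesssim n^{-1/2}. \tag{10}$$

So $(\mathcal S-t\mathcal R)[U_t]$ differs from $\beta I-t\beta R$ by $\tilde O(n^{-1/2})$ in expected Frobenius norm.

Let $A_t=\beta^{-1}I+t(\beta R-M)$. Since $0\preceq R\preceq I$, its imaginary part is at least $(\operatorname{Im}z)I$, and hence $\|A_t^{-1}\|\le k^5$. Equation (9) now gives

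$$\|\mathbb EU_t-A_t^{-1}\|_F\lesssim n^{-1/2}.$$

**Interpolation.** The matrix $G_t$ has mean $t\bar G$ and covariance $(I-t\Pi)/n$. Differentiating in $t$ and using (10),

$$\begin{aligned}\frac d{dt}\mathbb EF(G_t)&=-\mathbb E\operatorname{tr}(MU_t)+\tfrac12\mathbb E\operatorname{tr}(U_t\,\mathcal R[U_t])\\&=\operatorname{tr}\big((\beta R-M)\,\mathbb EU_t\big)-\tfrac12\beta^2\operatorname{tr}R+\tilde O(n^{-1/2})\\&=\frac d{dt}\log\det A_t-\tfrac12\beta^2\operatorname{tr}R+\tilde O(n^{-1/2}).\end{aligned}$$

Since $A_0^{-1}A_1=P(\beta)$, integration gives $D(\beta)=\exp\big(\Phi+\tilde O(n^{-1/2})\big)$ on $\mathcal E$. The lemma follows from Section C.2 and Markov's inequality. ∎

## D Proof of Lemma 5

Work on $\mathcal E$. Let $K(\beta)=D(\beta)P(\beta)^{-1}$. This is an entire matrix function, being a multiple of the adjugate of $P$. Both $\log|D-1|$ and $\log\|K\|$ are subharmonic.

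**Growth.** Since $\operatorname{tr}M=0$, for $|\beta|\le2$ we have

$$\|P(\beta)\|_F^2-2n=2\operatorname{Re}(\beta^2)\operatorname{tr}R+\|P(\beta)-I\|_F^2\le Ck .$$

Apply $\log s\le(s^2-1)/2$ to all the singular values of $P(\beta)$, and then to all but the smallest. This shows that both subharmonic functions are at most $Ck$ on $|\beta|\le2$.

**Inside the disc.** Let $r=e^{-1/k}$. Call a point of the circle $|\beta|=r$ *bad* if $|\operatorname{Im}(\beta+1/\beta)|<k^{-5}$ or $|D(\beta)-1|>n^{-1/10}$.

The first condition holds on at most a $k^{-4}$ fraction of the circle. By Lemma 4, Fubini's theorem and Markov's inequality, the same is true of the second, outside an event of probability $o(1)$. At all remaining points, $\|K\|\le4k^5$, by the bound on $A_1^{-1}$ in Section C.3.

For $|\beta|\le r^2$, the Poisson kernel of this circle is at most $3k$. The bad points therefore have harmonic measure at most $6k^{-3}$. Using the growth bound on them, we obtain for $|\beta|\le r^2$

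$$\log|D-1|\le-\tfrac1{11}\log n,\qquad\log\|K\|\le5\log k+C .$$

**Beyond the disc.** Apply the three-circles theorem with radii $r^2<\theta<2$. The outer circle has weight at most $2\sigma+3/k\le1/4$. Its contribution is at most $C(k\sigma+1)$.

Choose $c_1$ so that this contribution is at most $\frac1{200}\log n+C$. For $|\beta|\le\theta$, it follows that

$$|D(\beta)-1|\le n^{-1/20},\qquad\|P(\beta)^{-1}\|\le n^{1/50}.$$

Finally, $P(\beta)$ is symmetric and nonsingular for all real $\beta\in[0,\theta]$, and $P(0)=I$. So $P(\theta)$ is positive definite. ∎

## E Proof of Lemma 6

The likelihood ratio of the transcript is $\Lambda(\omega)=\mathbb E_0\big[\mathbb E_{a,b}\Lambda_{a,b}(G)\mid\omega\big]$, where

$$\Lambda_{a,b}(G)=\exp\big(n\theta\,a^\top Gb-\tfrac12n\theta^2\|a\|^2\|b\|^2\big).$$

Fix $\omega$ in the event of Lemma 5 and outside the exceptional event of Lemma 3. Put $w=\sqrt n\,(a,b)\sim\mathcal N(0,I_{2n})$. A Gaussian integral gives $\int\Lambda_{a,b}\,d\nu_\omega=e^{\Psi(w)}$, where

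$$\Psi(w)=\frac\theta2w^\top Mw-\frac{\theta^2}8\sum_\alpha(w^\top E_\alpha w)^2 .$$

Tilting $\nu_\omega$ by $\Lambda_{a,b}$ moves its mean by $\theta(I-\Pi)(ab^\top)$. On the event $\mathcal A=\{\|w\|^2\le4n\}$, the entries of the new mean are at most $7$ in absolute value. The tilted law then gives $\mathcal B$ probability $1-o(1)$, so

$$\Lambda(\omega)\ge(1-o(1))\,\mathbb E_w\big[\mathbf 1_{\mathcal A}e^{\Psi(w)}\big].$$

Change the law of $w$ to $q=\mathcal N(0,\Gamma)$, where $\Gamma=P(\theta)^{-1}$. The last expectation becomes $\mathbb E_q[\mathbf 1_{\mathcal A}e^Y]$, with

$$Y=-\frac12\log\det P(\theta)+\frac{\theta^2}2w^\top Rw-\frac{\theta^2}8\sum_\alpha(w^\top E_\alpha w)^2 .$$

Let $Z=\Gamma-I$. Then $\|Z\|_F\le\|\Gamma\|\,\|P(\theta)-I\|_F\le Cn^{1/50}\sqrt k$. By Wick's formula,

$$\mathbb E_q\sum_\alpha(w^\top E_\alpha w)^2=\sum_\alpha(\operatorname{tr}E_\alpha Z)^2+2\operatorname{tr}R+4\operatorname{tr}(RZ)+2\operatorname{tr}(Z\,\mathcal R[Z]).$$

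The first term is at most $2\|Z\|_F^2/n$. By (5), the last is at most $4\sqrt{k/n}\,\|Z\|_F^2$ in modulus. Both are $o(1)$. The terms in $\operatorname{tr}(RZ)$ cancel from $\mathbb E_qY$, leaving

$$\mathbb E_qY=-\frac12\log\det P(\theta)+\frac{\theta^2}4\operatorname{tr}R+o(1)=-\frac12\log D(\theta)+o(1)=o(1).$$

We have $\operatorname{tr}\Gamma=2n+o(n)$ and $\|\Gamma\|\le n^{1/50}$, so Gaussian concentration gives $q(\mathcal A^c)\le e^{-\sqrt n}$. Also, $\mathbb E_qY^2$ is polynomial in $n$. Hence $\mathbb E_q[Y\mid\mathcal A]=o(1)$, and Jensen's inequality yields $\Lambda(\omega)\ge1-o(1)$.

The total variation distance is $\mathbb E_0(1-\Lambda)_+\le0.02+o(1)$. ∎

## F Proof of Theorem 2

**Singular values.** We claim that, with probability $1-o(1)$,

$$\|W\|<2+\sigma^2/4,\qquad s_1(W+\theta ab^\top)>2+\sigma^2/2. \tag{11}$$

The first bound follows from $\mathbb E\|W\|\le2$ and Gaussian concentration.

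For the second, rotate $a$ and $b$ onto the first coordinate axis. Householder reflections on both sides, fixing that axis, make $W$ tridiagonal. Its diagonal entries are then $\mathcal N(0,1/n)$, and its $j$-th off-diagonal entries are distributed as $\chi_{n-j}/\sqrt n$.

With probability $1-o(1)$, the leading block of $W+\theta ab^\top$ of order $\lfloor\sqrt n\rfloor$ is within $O(n^{-1/3})$ in norm of the adjacency matrix of a path plus $\theta e_1e_1^\top$. Testing on the vector $(\theta^{-j})_j$ gives

$$s_1\ge\theta+\theta^{-1}-O(n^{-1/3})=2+\frac{\sigma^2}{1+\sigma}-O(n^{-1/3}),$$

which proves (11).

By interlacing, $s_2(W+\theta ab^\top)\le\|W\|$. So under $\mathbb P_1$, with probability $1-o(1)$, the matrix $G$ lies in the open set

$$\mathcal O=\{G\in\operatorname{int}\mathcal B:\ s_1(G)>2+\sigma^2/2,\ \ s_2(G)<2+\sigma^2/4\}.$$

Every rational $G\in\mathcal O$ gives a training set satisfying the conditions of Theorem 2.

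**A test.** Suppose the meta-algorithm has size at most $kn/4$. Run it, stopping at this budget, and let $u$ be its output scaled to unit length. Reject if there is no such output. Let $q_j$ be the Chebyshev polynomial of degree $j=\lceil C/\sigma\rceil$, and accept if

$$\left\|q_j\!\left(\frac{H(G)}{2+\sigma^2/4}\right)\begin{pmatrix}u\\0\end{pmatrix}\right\|>2 .$$

A product with $H(G)$ consists of $2n$ sample averages. With small tolerances, this norm is computed to within $1/2$ with probability $0.99$, using $O(n/\sigma)=o(kn)$ further variables. The whole test thus has size at most $kn/2$. We run it with the solver of Lemma 3.

If $\|G\|<2+\sigma^2/4$, the exact norm is at most $1$. So the test accepts with $\mathbb P_0$-probability at most $0.01+o(1)$.

If $G\in\mathcal O$ and $u$ has alignment at least $1/2$, the exact norm is at least $\frac12q_j(1+\sigma^2/10)\ge3$. The acceptance probability is therefore at least $0.7$ for every rational $G\in\mathcal O$.

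The density (6) is continuous in $G$, so by Scheffé's lemma this bound holds on all of $\mathcal O$. The test thus accepts with $\mathbb P_1$-probability at least $0.7-o(1)$, contradicting Lemma 6.

The size must exceed $kn/4=c_1n\log n/(4\sqrt{10\epsilon})$, which proves the theorem for small enough $c$. ∎

## G Other related work

The closest lower bounds are those of [2, 3], which require each query to be a matrix-vector product. For general linear measurements, [8] shows that $\Omega(\log n/\log\log n)$ rounds are needed for low-rank recovery when each round has $n^{2-\Omega(1)}$ measurements. Corollary 7 instead bounds the total number of measurements under unlimited adaptivity, with the optimal dependence on $\epsilon$. We know of no earlier bound of this order for linear measurements or for convex subproblems.

Other accelerated algorithms for CCA are given in [9, 10]. The objective of [11] has few variables, but it is nonconvex and uses two independent minibatches. Elicitation complexity [12] counts the parameters of one fixed loss that determines a statistic exactly, whereas our model allows approximation, randomization and adaptivity.

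The pencil $P(\beta)$ has the form of the Ihara–Bass matrix, or Bethe Hessian [13]. Likelihood ratios for spikes below the spectral threshold are known to be governed by log-determinants [14]. Our argument finds a similar relation for a partially observed matrix, and shows that it continues slightly above the threshold.
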